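# A Sharp Recovery Threshold for Compressed Smooth Sparse Decomposition

Claude

*Autonomous unpublished manuscript*

Compressed Smooth Sparse Decomposition (CSSD) separates a smooth background from a sparse anomaly by solving one convex program on compressed data. The decomposition is unique when an incoherence parameter satisfies $\eta^2<1/2$. However, the recovery theorem of Mou and Shi covers less than a third of this range and requires a small restricted isometry constant $\delta$. We determine the exact requirement. For an orthonormal anomaly basis, sparsity $s$ and isometry order $ts$ with $t\ge2$, CSSD is stable whenever $\eta^2<1/2$ and
$$\delta<\sqrt{1-\frac{1}{t(1-\eta^2)}},$$
and neither bound can be increased. In particular, $\delta\le1/\sqrt3$ at order $3s$ suffices throughout the uniqueness range. The noise amplification has order $(1-2\eta^2)^{-1}$, which is also optimal. The threshold is found exactly for orthogonal bases with unequal column norms as well. A sufficient condition is given for non-orthogonal bases, where we show that the original statement fails. As consequences, we obtain order-optimal measurement counts that do not depend on $\eta$, and a recovery guarantee for the Kronecker version of the method (KronCSSD).

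*Key words*: compressive sensing; restricted isometry property; sharp threshold; smooth sparse decomposition.

## 1 Introduction

Many inspection images consist of a slowly varying background and a few small defects. Smooth sparse decomposition (Yan et al., 2017) represents the background in a low-dimensional spline space and the defects in a locally supported basis. To reduce the cost of acquiring and transmitting such images, Mou and Shi (2022) introduced CSSD, which estimates both components directly from linear measurements. Their main result (Theorem 2.4 of the arXiv version, called the Mou–Shi theorem below) bounds the estimation error under a restricted isometry property (RIP). Its proof adapts the low-rank plus sparse analysis of Tanner and Vary (2020).

Two special cases are well understood. Without compression, separation by $\ell_1$ minimization goes back to the uncertainty principles of Donoho and Stark (1989). Without a background, Cai and Zhang (2014) proved that $\delta<\sqrt{(t-1)/t}$ is the sharp condition at order $ts$ for $t\ge4/3$. The counterexample for $t=2$ is due to Davies and Gribonval (2009). Related thresholds are known for weighted minimization (Chen & Li, 2016) and for the LASSO (Zhang, 2026). Kronecker measurements of purely sparse signals were studied by Duarte and Baraniuk (2012) and He and Joseph (2026).

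When both compression and a background are present, the strongest RIP condition that we can extract from the literature comes from projecting out the background, as in Bandeira et al. (2013), and then applying the Cai–Zhang theorem. Three issues remain:

(i) The Mou–Shi theorem gives nothing for $\eta^2\ge0.16$. The projection argument needs $\delta<1-2\eta^2$, so its measurement bound diverges at the uniqueness limit.

(ii) The exact trade-off between $\delta$ and $\eta$ is unknown.

(iii) Mou and Shi left the theory of KronCSSD open.

In this paper, we resolve these issues for orthogonal anomaly bases (orthonormal ones in the case of KronCSSD), and give a guarantee for general bases. The proof uses the sparse representation of a polytope from Cai and Zhang (2014). The new ingredient is an inequality (Lemma 4.2) that accounts exactly for the correlation between the background and the sparsified error.

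Section 2 states the results and compares them with earlier ones. Section 3 concludes, and the proofs are collected in the Appendices.

## 2 Sharp Recovery Theory for CSSD

Let $B\in\mathbb R^{n\times r}$ and $B_a\in\mathbb R^{n\times q}$ be fixed bases for the background and the anomaly. The signal is $m_0+a_0$, with $m_0=B\theta_0$ and $a_0=B_a\theta_{a0}$. Given $A\in\mathbb R^{p\times n}$ and data with $\|y'-A(m_0+a_0)\|_2\le\epsilon$, CSSD solves
$$\min_{\theta,\theta_a}\|\theta_a\|_1\quad\text{s.t.}\quad\|A(B\theta+B_a\theta_a)-y'\|_2\le\epsilon.\tag{1}$$
We write $m^*=B\theta^*$ and $a^*=B_a\theta_a^*$ for a solution. After the definitions in Section 2.1, Sections 2.2–2.4 answer three questions in turn:

(i) When does Problem (1) recover both components?

(ii) Can the conditions or the error bound be improved?

(iii) How many measurements are needed?

### 2.1 Incoherence, restricted isometry and restricted angles

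Let $V$ be the range of $B$, of dimension $r$, and let $P$ be the orthogonal projector onto $V$. Let $\Sigma_j$ be the set of $j$-sparse vectors in $\mathbb R^q$. Fix integers $1\le s\le q$ and $k=ts>s$.

**Definition 2.1.** *Incoherence (Mou & Shi, 2022). Let $\mu=(n/r)\max_{i\le n}\|Pe_i\|_2^2$, and let each column of $B_a$ be supported in an interval of length $l$. Set $\eta^2=\mu rsl/n$.* ∎

The uniqueness condition of Mou and Shi, $\mu<n/(2rsl)$, is $\eta^2<1/2$.

To separate the lengths of the columns of $B_a$ from their correlations, fix a factorization
$$B_a=DW,\qquad W\text{ diagonal with entries in }[1/\gamma,1],\quad\gamma\ge1.$$
The choice $D=B_a$, $\gamma=1$ is always allowed. Multiplying $B_a$ by a constant does not change $m^*$ or $a^*$. Hence, if $B_a$ has orthogonal columns, we may take $D$ orthonormal and $\gamma$ equal to the ratio of the largest to the smallest column norm.

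**Definition 2.2.** *Restricted isometry constants of order $k$. The constants $\delta$ and $\delta_a$ are the smallest numbers such that, for all $x\in\Sigma_k$ and $y\in V+D\Sigma_k$,*
$$\big|\|Ay\|_2^2-\|y\|_2^2\big|\le\delta\|y\|_2^2,\qquad\big|\|Dx\|_2^2-\|x\|_2^2\big|\le\delta_a\|x\|_2^2.\qquad∎$$

We use squared norms, as in the proof of the Mou–Shi theorem. For $k=3s$, $\delta$ is their $\delta_{r,3s,\mu,l}$.

**Definition 2.3.** *Restricted angle. The constant $\rho_j$ is the smallest number such that $\|PDx\|_2^2\le\rho_j\|Dx\|_2^2$ for all $x\in\Sigma_j$.* ∎

For $x\in\Sigma_j$, the vector $a=Dx$ has at most $jl$ nonzero entries. Thus $\|Pa\|_2\le\sqrt{\mu r/n}\,\|a\|_1\le\sqrt{\mu rjl/n}\,\|a\|_2$, which gives
$$\rho_s\le\eta^2,\qquad\rho_k\le t\eta^2.\tag{2}$$

### 2.2 The recovery guarantee

For $x,y\in[0,1]$, write $x\oplus y=(x+y)/(1+xy)$. Note that $x\oplus0=x$.

**Theorem 2.1.** *Suppose that $\delta,\delta_a<1$, and let $\rho$ satisfy*
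$$\min\{\rho_k,(\sqrt{\rho_s}\oplus\delta_a)^2\}\le\rho<\frac1{1+\gamma}.$$
*Set*
$$K=(1-\rho)\Big(1+\frac{t-1}{\gamma^2}\Big),\qquad\delta_*=\sqrt{1-\frac1K},$$
*and assume that $K>1$ and $\Delta:=\delta_*-(\delta\oplus\delta_a)>0$. For an arbitrary $\theta_{a0}\in\mathbb R^q$, let $\epsilon_s=s^{-1/2}\min_{x\in\Sigma_s}\|\theta_{a0}-x\|_1$. Then every solution of Problem (1) satisfies*
$$\|m^*+a^*-m_0-a_0\|_2\le\Gamma,\qquad\|m^*-m_0\|_2\le\Lambda\Gamma,\qquad\|a^*-a_0\|_2\le(1+\Lambda)\Gamma,$$
*where*
$$\Gamma=\frac{4\epsilon+11\epsilon_s}{\Delta},\qquad\Lambda=\frac{1}{1-(1+\gamma)\rho}\sqrt{\gamma\,\frac{1+\delta_a}{1-\delta_a}}.\qquad∎$$

Recovery is therefore exact for noiseless data and $s$-sparse anomalies. It is stable under noise and under approximate sparsity. The proof is in Appendix A.

Taking $\gamma=1$, $\delta_a=0$ and $\rho=\eta^2$ gives the main special case.

**Corollary 2.1.** *Let $B_a$ have orthonormal columns, and let $t\ge2$ and $\eta^2<1/2$. If*
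$$\delta<\sqrt{1-\frac1{t(1-\eta^2)}},$$
*then the bounds of Theorem 2.1 hold with $\Lambda=(1-2\eta^2)^{-1}$. For $t=3$, the condition $\delta\le1/\sqrt3$ suffices for every $\eta^2<1/2$.* ∎

The corollary also applies to signals generated by any locally supported basis, however coherent or redundant. Such an anomaly is $sl$-sparse in the identity basis. One can therefore solve Problem (1) with $I$ in place of $B_a$ and use the RIP of order $3sl$. The value of $\eta$ is unchanged.

### 2.3 Optimality of the guarantee

**Theorem 2.2.** *Let $\gamma\ge1$.*

*(i) Let $t\ge1+\gamma$ be rational, let $0<\rho<1/(1+\gamma)$, and let $\delta_*<\delta'<1$. There exist $s$, a diagonal $B_a$ with entries in $\{1/\gamma,1\}$, a background with $r=1$ and $\eta^2=\rho_s=\rho$, and a matrix $A$ with $\delta\le\delta'$, with the following property. For some $s$-sparse anomaly and $\epsilon=0$, every solution of Problem (1) has $a^*\ne a_0$.*

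*(ii) If $\gamma s$ is an integer, there are bases of the same form with $\eta^2=1/(1+\gamma)$ for which no matrix $A$ gives unique recovery of all $s$-sparse anomalies.*

*(iii) For $A=B_a=I$ and values $\eta^2<1/2$ arbitrarily close to $1/2$, there are instances with $\epsilon>0$ and $\epsilon_s=0$ in which a solution has*
$$\|m^*-m_0\|_2\ge\frac{\epsilon}{8(1-2\eta^2)}.\qquad∎$$

Thus $\delta_*$ is the exact threshold for orthogonal bases when $t\ge1+\gamma$. For orthonormal bases and $t=3$, it decreases from $\sqrt{2/3}$ to $1/\sqrt3$ as $\eta^2$ increases to $1/2$. At $\eta^2=1/2$, no isometry condition is sufficient. The proof is in Appendix B.

### 2.4 Number of measurements for CSSD and KronCSSD

After vectorization, KronCSSD is Problem (1) with
$$A=\bigotimes_{i=1}^dA_i,\qquad B=\bigotimes_{i=1}^dB_i,\qquad B_a=\bigotimes_{i=1}^dB_{ai}.$$
Mode $i$ has parameters $p_i,n_i,r_i,q_i,\mu_i,l_i$, and $d=1$ is CSSD. Following Baraniuk et al. (2008), call $A_i$ *nearly isometric* if, for every unit vector $y$ and $0<x<1$,
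$$\Pr\big(|\|A_iy\|_2^2-1|\ge x\big)\le2e^{-p_ic_0(x)}.$$
Matrices with i.i.d. $\mathcal N(0,1/p_i)$ entries qualify, with $c_0(x)=x^2/4-x^3/6$.

**Theorem 2.3.** *Let each $B_{ai}$ have orthonormal columns, let $\eta^2:=s\prod_i(\mu_ir_il_i/n_i)<1/2$, and let $0<\xi<1$.*

*(i) Suppose that each $A_i$ is nearly isometric, with*
$$p_i\ge\frac{(r_i+3s)\ln9+3s\ln(e+q_i/s)+\ln(2d/\xi)}{c_0(1/(6d))}.$$
*With probability at least $1-\xi$, the bounds of Theorem 2.1 hold for all signals, with $\Gamma=13(4\epsilon+11\epsilon_s)$ and $\Lambda=(1-2\eta^2)^{-1}$.*

*(ii) Let $d=1$ and let $A$ be Gaussian. For an absolute constant $C$, if*
$$p\ge r+C\big(s\ln(e+q/s)+\ln(2/\xi)\big),$$
*then with probability at least $1-\xi$ all signals with $s$-sparse anomalies are recovered exactly from noiseless data.*

*(iii) Conversely, suppose that all such signals are recovered exactly, and that $s'=\lfloor s/2\rfloor\ge1$. Put $L_i=s'\ln(q_i/(4s'))/\ln9$. Then $p_i\ge\max\{r_i,L_i\}$ for every $i$. If $d=1$, then $p\ge r+L_1$.* ∎

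For fixed $d$, $s\ge2$ and $q_i\ge4s$, the Gaussian upper bounds match the lower bounds up to constants. They do not depend on $\eta$ or on the conditioning of $B$. Only the product of the modewise incoherence parameters is restricted, so individual modes need not satisfy the uniqueness condition. The proof is in Appendix C.

### 2.5 Discussion

#### 2.5.1 Comparison with the Mou–Shi theorem

Mou and Shi take $t=3$ and $\gamma^2=(1+\delta_{B_a,2s})/(1-\delta_{B_a,2s})$, where $\delta_{B_a,2s}<1$ is the isometry constant of $B_a$ of order $2s$. With $\alpha_1=\eta/(1-\eta^2)$ and $\alpha_2=\sqrt2\eta/(1-2\eta^2)$, they require $\eta^2<1/2$ and
$$\delta<\delta_{MS}:=\frac{1-\gamma^2\alpha_1\alpha_2-\alpha_2^2}{(1+\alpha_1+\alpha_2)\gamma^2+2\alpha_2+2}.$$
The derivation of their Eq. (17) treats $B_ax$ and $B_ax'$ as orthogonal whenever $x$ and $x'$ have disjoint supports. This requires orthogonal columns, and without that assumption the statement fails.

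**Proposition 2.1.** *There are bases with $s=1$, $\eta^2<1/2$, $\delta_{B_a,2}<1$ and $\delta_{MS}>0$, and a $1$-sparse anomaly, such that for every $A$ every solution of the noiseless Problem (1) has $a^*\ne a_0$.* ∎

The proof is in Appendix D. Some additional restriction on non-orthogonal bases, such as the one involving $\delta_a$ in Theorem 2.1, is therefore necessary.

For orthogonal columns, their $\gamma$ bounds the ratio of the column norms. Theorem 2.1 then applies with the same $\gamma$, with $\delta_a=0$ and with $\rho=\eta^2$. The inequality $\delta_{MS}>0$ implies $(2+\gamma^2)\eta^2<1$. Hence $\eta^2<1/(1+\gamma)$ and
$$\delta_*^2=\frac{2-(2+\gamma^2)\eta^2}{(1-\eta^2)(2+\gamma^2)}>\frac1{2+\gamma^2}\ge\delta_{MS}.$$
The new threshold thus exceeds the square root of the old one wherever the old one is positive.

#### 2.5.2 Comparison with the projection argument

Let $B_a$ be orthonormal and let $Q$ project onto $(AV)^\perp$. Bandeira et al. (2013) reduce Problem (1) to sparse recovery with the matrix $QAB_a$. For $x\in\Sigma_k$, Eq. (2) gives
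$$(1-\delta)(1-t\eta^2)\|x\|_2^2\le\|QAB_ax\|_2^2\le(1+\delta)\|x\|_2^2.$$
Put $\kappa=(\sqrt t+\sqrt{t-1})^2$. After rescaling, these bounds imply the Cai–Zhang condition when
$$\frac{1+\delta}{1-\delta}<(1-t\eta^2)\kappa=\kappa-\frac{\eta^2(\kappa+1)^2}{4}.$$
The right side is at most $\eta^{-2}-1$. This argument therefore needs $\delta<1-2\eta^2$ at every order. Table 1 evaluates the three conditions.

Table 1. Admissible isometry constant of order $3s$ for an orthonormal anomaly basis.

| $\eta^2$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 | $\to0.5$ |
|---|---|---|---|---|---|---|
| Mou–Shi theorem | 0.333 | 0.098 | none | none | none | none |
| Projection and Cai–Zhang, best $t\le3$ | 0.816 | 0.748 | 0.600 | 0.400 | 0.200 | $\to0$ |
| Corollary 2.1 (sharp) | 0.816 | 0.793 | 0.764 | 0.724 | 0.667 | $\to0.577$ |

## 3 Conclusion

We determined the exact restricted isometry threshold of CSSD for orthogonal anomaly bases at orders $t\ge1+\gamma$. For orthonormal bases, a fixed isometry constant suffices on the entire uniqueness range. Approaching the uniqueness limit increases the sensitivity to noise, but does not change the order of the number of measurements. The guarantee extends to KronCSSD.

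We do not claim sharpness for $\delta_a>0$ or for $t<1+\gamma$. The exact thresholds in those cases remain open.

## 4 Appendices

### Appendix A. Proof of Theorem 2.1

By continuity we may assume $\rho>0$. We use two lemmas, proved in Appendices E and F.

The first lemma makes the relevant columns of $D$ orthonormal. For random vectors in $\mathbb R^n$ on a finite probability space, write $\langle Y,Z\rangle=\mathbb E\,Y^TZ$ and $\|Y\|^2=\langle Y,Y\rangle$. Deterministic vectors are regarded as constant random vectors.

**Lemma 4.1.** *Let $H\subseteq\{1,\dots,q\}$ with $s\le|H|\le k$. Let $u$ be a random vector in $\mathbb R^q$ that is supported outside $H$, has at most $k-|H|$ nonzero entries, and has non-random Euclidean norm (possibly zero). There is an inner product $\langle\cdot,\cdot\rangle_\circ$ on random vectors in $\mathbb R^n$ such that:*

*(a) $(1-\delta_a)\|Y\|_\circ^2\le\|Y\|^2\le(1+\delta_a)\|Y\|_\circ^2$ for all $Y$;*

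*(b) the vectors $f_i=De_i$, $i\in H$, are $\circ$-orthonormal, $Du$ is $\circ$-orthogonal to them, and $\|Du\|_\circ=\|u\|_2$;*

*(c) $\sum_{i\in T}\langle v,f_i\rangle_\circ^2\le\rho\|v\|_\circ^2$ for all $v\in V$ and all $T\subseteq H$ with $|T|=s$.* ∎

The second lemma produces the constants $\Lambda$ and $\delta_*$.

**Lemma 4.2.** *Let $H$ be the disjoint union of $S$ and $J$, with $|S|=s$ and $|H|\le k$. Let $x_i,z_i\ge0$ for $i\in H$, let $R\ge0$, and put $N=\sum_Hz_i^2+R$. Assume that $\sum_Tz_i^2\le\rho N$ for every $T\subseteq H$ of size $s$.*

*(a) If $\gamma\sum_Sx_i\ge\sum_Jx_i$, then*
$$\sum_H(x_i-z_i)^2+R\ge\gamma^{-1}\big(1-(1+\gamma)\rho\big)^2N.$$

*(b) Let $M=k-|H|$ and $\tau>0$. If $x_i\ge\tau$ on $J$ and $\gamma\sum_Sx_i\ge\sum_Jx_i+M\tau$, then*
$$\frac1{K-1}\sum_H(x_i-z_i)^2+\frac RK\ge M\tau^2.\qquad∎$$

We first prove the following estimate. Suppose that $v\in V$, $|S|=s$ and $\|h_{S^c}\|_1\le\gamma\|h_S\|_1$. Then $w=v+Dh$ satisfies
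$$\|w\|_2\le\frac2\Delta\|Aw\|_2,\qquad\|v\|_2\le\frac{2\Lambda}\Delta\|Aw\|_2.\tag{3}$$

*Step 1: Sparsification.* This step uses the polytope representation of Cai and Zhang (2014). If $h_{S^c}$ has at most $k-s$ nonzero entries, set $H=S\cup\operatorname{supp}h$ and $u=0$.

Otherwise, by continuity, choose $\tau>0$ such that
$$\sum_{i\notin S}\min\{1,|h_i|/\tau\}=k-s.$$
Set $J=\{i\notin S:|h_i|\ge\tau\}$, $H=S\cup J$ and $M=k-|H|$. The vector $(|h_i|/\tau)_{i\notin H}$ has entries in $[0,1]$ that sum to the integer $M$. It is therefore a convex combination of $0/1$ vectors with exactly $M$ ones. Restoring the signs gives a random vector $u$, supported outside $H$, with $\mathbb Eu=h_{H^c}$. It has exactly $M$ nonzero entries, all of magnitude $\tau$. The assumption on $h$ becomes
$$\gamma\sum_S|h_i|\ge\sum_J|h_i|+M\tau.\tag{4}$$

In both cases, put $X=v+D(h_H+u)$, so that $\mathbb EX=w$.

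*Step 2: A deterministic vector well correlated with $X$.* Use the inner product of Lemma 4.1. Write $v=\sum_Hz_if_i+v'$, where $v'$ is $\circ$-orthogonal to all the $f_i$. Let $g$ be the $\circ$-orthogonal projection of $Du$ onto the span of $v'$, and set
$$Y=\sum_H(h_i+z_i)f_i+v'+g.$$
The vector $Y$ is deterministic, and $X-Y=Du-g$ is $\circ$-orthogonal to $Y$. We claim that
$$\|Y\|_\circ\ge\delta_*\|X\|_\circ.\tag{5}$$
This is clear if $u=0$, because then $Y=X$. Otherwise, note that
$$\|v'+g\|_\circ^2+(K-1)\|g\|_\circ^2=K\|g+v'/K\|_\circ^2+\frac{K-1}K\|v'\|_\circ^2.$$
By Eq. (4) and Lemma 4.1(c), Lemma 4.2(b) applies to the numbers $|h_i|$, $|z_i|$ and $R=\|v'\|_\circ^2$. Hence
$$\|Y\|_\circ^2+(K-1)\|g\|_\circ^2\ge\sum_H(|h_i|-|z_i|)^2+\frac{K-1}K\|v'\|_\circ^2\ge(K-1)M\tau^2.$$
Since $\|X-Y\|_\circ^2=M\tau^2-\|g\|_\circ^2$, we obtain $\|Y\|_\circ^2\ge(K-1)\|X-Y\|_\circ^2$. By orthogonality, this is Eq. (5).

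*Step 3: Bound for $w$.* Let $\mathcal E$ be the span of $v$, $Du$ and the $f_i$, $i\in H$. It contains $X$ and $Y$, and all its elements take values in $V+D\Sigma_k$. For $Z\in\mathcal E$, the RIP and Lemma 4.1(a) give
$$(1-\delta)(1-\delta_a)\|Z\|_\circ^2\le\|AZ\|^2\le(1+\delta)(1+\delta_a)\|Z\|_\circ^2.$$
Thus the symmetric form $\langle AZ,AZ'\rangle-(1+\delta\delta_a)\langle Z,Z'\rangle_\circ$ has norm at most $\delta+\delta_a$ on $(\mathcal E,\|\cdot\|_\circ)$. Since $\langle X,Y\rangle_\circ=\|Y\|_\circ^2$,
$$(1+\delta\delta_a)\|Y\|_\circ^2\le\langle AX,AY\rangle+(\delta+\delta_a)\|X\|_\circ\|Y\|_\circ.$$
Because $Y$ is deterministic,
$$\langle AX,AY\rangle=(Aw)^TAY\le\sqrt{2(1+\delta\delta_a)}\,\|Aw\|_2\|Y\|_\circ.$$
It follows that $\|Y\|_\circ\le\sqrt2\|Aw\|_2+(\delta\oplus\delta_a)\|X\|_\circ$. Combining this with Eq. (5), Jensen's inequality and Lemma 4.1(a) yields
$$\|w\|_2\le\|X\|\le\sqrt2\|X\|_\circ\le\frac2\Delta\|Aw\|_2.\tag{6}$$

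*Step 4: Bound for $v$.* Every realization $x=h_H+u$ satisfies $\|x_{S^c}\|_1\le\gamma\|x_S\|_1$, and the set $H'=S\cup\operatorname{supp}x$ has at most $k$ elements. Apply Lemma 4.1 again, now to $H'$ and the zero random vector. Decompose $v$ as in Step 2. In this inner product, Lemma 4.2(a) gives
$$\|v+Dx\|_\circ\ge\gamma^{-1/2}\big(1-(1+\gamma)\rho\big)\|v\|_\circ.$$
By Lemma 4.1(a), $\|v\|_2\le\Lambda\|v+Dx\|_2$. Squaring and averaging over the realizations gives $\|v\|_2\le\Lambda\|X\|$. Together with Eq. (6), this proves Eq. (3).

*Step 5: Application to Problem (1).* Let $S$ index the $s$ entries of $\theta_{a0}$ that are largest in magnitude, and put $b=\theta_a^*-\theta_{a0}$. The true coefficients are feasible, so $\|\theta_a^*\|_1\le\|\theta_{a0}\|_1$. Hence $\|b_{S^c}\|_1\le\|b_S\|_1+2\sqrt s\,\epsilon_s$, and
$$\|(Wb)_{S^c}\|_1\le\gamma\|(Wb)_S\|_1+2\sqrt s\,\epsilon_s.$$
Obtain $h$ from $Wb$ by increasing the magnitude of each entry in $S$ by $2\epsilon_s/\sqrt s$. Then $\|h_{S^c}\|_1\le\gamma\|h_S\|_1$. The vector $h-Wb$ is $s$-sparse with norm $2\epsilon_s$, so
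$$\|D(h-Wb)\|_2\le3\epsilon_s,\qquad\|AD(h-Wb)\|_2\le4\epsilon_s.$$
Take $v=m^*-m_0$ and $w=v+Dh$. Feasibility gives $\|Aw\|_2\le2\epsilon+4\epsilon_s$. By Eq. (3) and $\Delta<1$,
$$\|m^*+a^*-m_0-a_0\|_2\le\frac{4\epsilon+8\epsilon_s}{\Delta}+3\epsilon_s\le\Gamma,\qquad\|m^*-m_0\|_2\le\Lambda\Gamma.$$
The bound for $a^*-a_0$ follows from the triangle inequality. ∎

### Appendix B. Proof of Theorem 2.2

*Part (i).* As in Davies and Gribonval (2009) and Cai and Zhang (2014), the sensing matrix will be a scaled projection with a one-dimensional kernel. Here the kernel and the background must be chosen together. Put
$$\alpha=\frac{t-1}\gamma\ge1,\qquad\beta=\frac{t-1}{\gamma^2},\qquad\pi_0=\frac\rho{(1-\rho)\beta}.$$
Since $\beta\ge1/\gamma>\rho/(1-\rho)$, we have $\pi_0<1$ and $K=(1-\rho)(1+\beta)>1$.

Take a rational $\pi\in(\pi_0,1)$. Choose $s$ such that $M=(t-1)s$ and $L=M/\pi$ are integers. Let $Z=M/\pi_0-L>0$, and take an integer $N>\max\{k,Z\}$. On three blocks of sizes $s$, $L$ and $N$, define
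$$v=\big(\alpha\mathbf 1_s,\ \mathbf 1_L,\ \sqrt{Z/N}\,\mathbf 1_N\big),\qquad h=\big(\alpha\mathbf 1_s,\ \pi\mathbf 1_L,\ 0\big).$$
Let $B=v$ and $D=I$. Let $B_a$ be diagonal, with entries $1/\gamma$ on the first block and $1$ elsewhere.

We have $s\alpha^2=M\beta$ and $\|v\|_2^2=M\beta/\rho$. The largest entry of $v$ is $\alpha$, so $\eta^2=\rho_s=\rho$. Also, $\|h\|_2^2=M(\beta+\pi)$ and $h^Tv=M(1+\beta)$. With $x=(1-\pi)/(1-\pi_0)\in(0,1)$, the vector $w=h-Ph$ therefore satisfies
$$\|w\|_2^2=M\Big(\beta+\pi-\frac{\rho(1+\beta)^2}\beta\Big)=M(1-\pi_0)(K-x).\tag{7}$$

The squared distance from $w$ to $V+\Sigma_k$ is the minimum of $\sum_{i\notin T}(h_i-cv_i)^2$ over $c\in\mathbb R$ and $|T|\le k$. The third block contributes at least $(1-k/N)c^2Z$. There are two cases.

- If $c\le(1+\pi)/2$, then $|\pi-c|\le\alpha|1-c|$. At least $L-M$ coordinates of the first two blocks lie outside $T$, and each contributes at least $(\pi-c)^2$. Moreover,
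$$(L-M)(\pi-c)^2+c^2Z\ge\frac{\pi^2(L-M)Z}{L-M+Z}=M(1-\pi_0)x(1-x).$$
- If $c>(1+\pi)/2$, then $c^2\ge\pi$, and
$$c^2Z\ge M(\pi-\pi_0)/\pi_0\ge M(1-\pi_0)x(1-x).$$

Together with Eq. (7), this gives
$$\lambda:=\frac{\operatorname{dist}^2(w,V+\Sigma_k)}{\|w\|_2^2}\ge\Big(1-\frac kN\Big)\frac{x(1-x)}{K-x}.$$
At $x=1/(1+\delta_*)$, the last fraction equals $(1-\delta_*)/(1+\delta_*)$. We can thus choose $\pi$, then $s$, then $N$, so that $\lambda>(1-\delta')/(1+\delta')$. By continuity, this inequality persists when the first block of $h$ is raised from $\alpha$ to a slightly larger $\alpha'$ and $w=h-Ph$ is recomputed. Make this change.

Let $A$ be $\sqrt{1+\delta'}$ times a matrix whose rows form an orthonormal basis of $w^\perp$. Every nonzero $y\in V+\Sigma_k$ satisfies $\sin^2\angle(y,w)\ge\lambda$. Hence
$$(1-\delta')\|y\|_2^2\le\|Ay\|_2^2\le(1+\delta')\|y\|_2^2.$$

Take $m_0=0$ and $a_0=(\alpha'\mathbf 1_s,0,0)$. Its objective value is $\gamma s\alpha'>M$. The pair $m=Ph$, $a=(0,-\pi\mathbf 1_L,0)$ is feasible, because $a_0-m-a=w\in\ker A$. Its objective value is $M$. Since $B_a$ is invertible, no solution has $a^*=a_0$.

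*Part (ii).* Take $n=(1+\gamma)s$ and $B=\mathbf 1_n$. Let $B_a$ be diagonal, with entries $1/\gamma$ on the set $S$ of the first $s$ coordinates and $1$ elsewhere. The pairs $(m,a)=(0,\mathbf 1_S)$ and $(\mathbf 1_n,-\mathbf 1_{S^c})$ have the same sum and the same objective value $\gamma s$.

*Part (iii).* Take $g\in(0,1]$ with $gs$ an integer. We list the values of vectors that are constant on three blocks of sizes $s$, $(1+g)s$ and $s$. Let $B=v=(1,1,g)$. Then $\eta^2=1/(2+g+g^2)$, which tends to $1/2$ as $g\to0$, and $1-2\eta^2\ge g/2$. The vector $\zeta=(1,-1,1)$ is orthogonal to $v$. Set
$$m_0=0,\qquad a_0=(3,0,0),\qquad m^*=v,\qquad a^*=(2-2g,-1,0),$$
$$y'=m^*+a^*+\tfrac52g\,\zeta,\qquad\epsilon=\tfrac52g\|\zeta\|_2.$$
The vector $w=m^*+a^*-a_0=(-2g,0,g)$ has $\|w\|_2^2=5g^2s$ and $w^T\zeta=-gs$. Hence $\|y'-a_0\|_2=\epsilon$, and both pairs are feasible. Every feasible pair $(m,a)$ satisfies
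$$\|a\|_1\ge\zeta^T(m+a)\ge\zeta^Ty'-\epsilon\|\zeta\|_2=\zeta^Ta^*=\|a^*\|_1.$$
Thus $(m^*,a^*)$ is a solution. Finally, $\|m^*\|_2\ge\sqrt{2s}$, while $\epsilon\le5g\sqrt s\le10(1-2\eta^2)\sqrt s$. ∎

### Appendix C. Proof of Theorem 2.3

*Part (i).* Let $V_i$ be the range of $B_i$ and let $P_i$ be its projector, so that $P=\bigotimes_iP_i$. Applying the argument for Eq. (2) in each mode shows that every column $b$ of $B_a$ has $\|Pb\|_2^2\le\prod_i(\mu_ir_il_i/n_i)=\eta^2/s$. For $x\in\Sigma_s$, we get $\|PB_ax\|_2\le\eta\|x\|_1/\sqrt s\le\eta\|x\|_2$. Therefore $\rho_s\le\eta^2$.

We now use the covering argument of Baraniuk et al. (2008). Consider the subspaces $V_i+B_{ai}\mathbb R^T$ with $|T|=\min\{3s,q_i\}$. There are at most $(e+q_i/s)^{3s}$ of them, and each has dimension at most $r_i+3s$. The unit sphere of each has a $1/4$-net with at most $9^{r_i+3s}$ points. The norm of a symmetric form is at most twice the largest absolute value of its quadratic form on such a net. By a union bound, with probability at least $1-\xi$, every $A_i$ preserves squared norms on all its subspaces within a factor $1\pm1/(3d)$.

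An element of $V+B_a\Sigma_{3s}$ involves at most $3s$ anomaly indices in each mode. It therefore lies in a tensor product of these subspaces. Singular values multiply under Kronecker products, as used by Duarte and Baraniuk (2012). Since $(1-1/(3d))^d\ge2/3$ and $(1+1/(3d))^d<3/2$, we obtain $\delta\le1/2$. Theorem 2.1 applies with $t=3$, $\gamma=1$, $\delta_a=0$, $\rho=\eta^2$ and $\Delta\ge1/\sqrt3-1/2>1/13$.

*Part (ii).* Almost surely, $A$ is injective on $V$. Let the $p-r$ rows of $U$ be an orthonormal basis of $(AV)^\perp$, chosen as a function of $AP$. Set $\Phi=\sqrt{p/(p-r)}\,UA$. This map vanishes on $V$. Since $AP$ and $A(I-P)$ are independent, its restriction to $V^\perp$ is Gaussian with variance $1/(p-r)$.

Apply the covering argument to $\Phi$ and the subspaces $(I-P)B_a\mathbb R^T$, which have dimension at most $3s$. With probability at least $1-\xi$, the map $A'y=(Py,\Phi y)$ has $\delta\le1/2$. For both $A$ and $A'$, a coefficient vector $\theta_a$ is feasible in the noiseless problem exactly when $\Phi B_a(\theta_a-\theta_{a0})=0$. Corollary 2.1 gives $a^*=a_0$. Injectivity of $A$ on $V$ then gives $m^*=m_0$.

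*Part (iii).* We use Theorem 10.11 of Foucart and Rauhut (2013): if $F$ has $q$ columns and every $2s'$-sparse $x$ minimizes $\|z\|_1$ subject to $Fz=Fx$, then $F$ has at least $s'\ln(q/(4s'))/\ln9$ rows.

Exact recovery forces each $A_i$ to be injective on $V_i$, so $p_i\ge r_i$. It also forces $F=A_iB_{ai}$ to have the stated property. Indeed, a violating pair $x,z$ would give a violation for Problem (1) after tensoring with coordinate vectors in the other modes. For $d=1$, apply the same theorem to $F=UAB_a$, with $U$ as in part (ii). This matrix has $p-r$ rows. ∎

### Appendix D. Proof of Proposition 2.1

Let $B=\mathbf 1_n$ and $\tau=1/(4n)$, with $n\ge4$. Let $B_a$ have columns
$$b_1=\tau e_1+(e_2+e_3)/3,\qquad b_j=e_j\quad(2\le j\le n).$$
Then $B_a$ is invertible, $\mu=r=1$, $l=3$ and $\eta^2=3/n$. The Gram matrix of any two columns has eigenvalues in $[0.09,1.23]$, so $\delta_{B_a,2}\le0.91$. Hence $\delta_{MS}$ stays above a positive constant for all large $n$.

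Take $m_0=0$ and $a_0=b_1$, with objective value $1$. The identity
$$b_1=\tau\mathbf 1_n+\Big(\frac13-\tau\Big)(b_2+b_3)-\tau\sum_{j\ge4}b_j$$
gives a point that is feasible for every $A$. Its objective value is less than $2/3+1/4<1$. Thus $a^*\ne a_0$. ∎

### Appendix E. Proof of Lemma 4.1

If $u\ne0$, add $f_0=Du/\|u\|_2$ to the family $(f_i)_{i\in H}$. Let $\mathcal F$ be the span of the family. Every realization of $\sum c_if_i$ equals $Dx$ for some $x\in\Sigma_k$ with $\|x\|_2=\|c\|_2$. Hence
$$(1-\delta_a)\|c\|_2^2\le\Big\|\sum c_if_i\Big\|^2\le(1+\delta_a)\|c\|_2^2.$$
Write $Y=\sum c_if_i+Y^\perp$, with $Y^\perp$ orthogonal to $\mathcal F$ in the original inner product. Define
$$\|Y\|_\circ^2=\|c\|_2^2+\frac{\|Y^\perp\|^2}{1-\delta_a}.$$
Parts (a) and (b) follow. For part (c), let $v\in V$ be nonzero. We prove the two bounds in the minimum separately.

First, write $v=v_{\mathcal F}+v^\perp$ with $v_{\mathcal F}=\sum c_if_i$. Since $v_{\mathcal F}$ takes values in $D\Sigma_k$,
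$$\|v_{\mathcal F}\|^2=\langle v,v_{\mathcal F}\rangle\le\sqrt{\rho_k}\,\|v\|\|v_{\mathcal F}\|.$$
Also, $\|c\|_2^2\le\|v_{\mathcal F}\|^2/(1-\delta_a)$. Consequently,
$$\frac{\sum_T\langle v,f_i\rangle_\circ^2}{\|v\|_\circ^2}\le\frac{\|c\|_2^2}{\|c\|_2^2+\|v^\perp\|^2/(1-\delta_a)}\le\frac{\|v_{\mathcal F}\|^2}{\|v\|^2}\le\rho_k.$$

Second, we use the classical argument behind Wielandt's inequality. Let $Z$ lie in the span of $(f_i)_{i\in T}$, and normalize so that $\|v\|_\circ=\|Z\|_\circ=1$. Put $x=\langle v,Z\rangle_\circ$. Definition 2.3 gives $2\langle v,Z\rangle\le\sqrt{\rho_s}(\|v\|^2+\|Z\|^2)$, which is equivalent to
$$(1-\sqrt{\rho_s})\|v+Z\|^2\le(1+\sqrt{\rho_s})\|v-Z\|^2.$$
By part (a),
$$(1-\sqrt{\rho_s})(1-\delta_a)(1+x)\le(1+\sqrt{\rho_s})(1+\delta_a)(1-x).$$
This says that $x\le\sqrt{\rho_s}\oplus\delta_a$. Maximizing over $Z$ completes the proof. ∎

### Appendix F. Proof of Lemma 4.2

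Put $\sigma=(1-\rho)/\rho>\gamma$ and $\nu=\sqrt{\rho N/s}$. For $\lambda,z\ge0$, define the Huber function
$$\psi_\lambda(z)=\max_{0\le y\le\lambda}(2yz-y^2)=\begin{cases}z^2,&z\le\lambda,\\2\lambda z-\lambda^2,&z>\lambda.\end{cases}$$
We first show that
$$\sum_Sz_i\le s\nu,\qquad\sum_J\psi_\lambda(z_i)+R\ge s\sigma\,\psi_\lambda(\nu).\tag{8}$$
The first inequality is Cauchy–Schwarz. For the second, assume $\nu>0$. Since $\psi_\lambda$ is nondecreasing, it is enough to treat the case in which $S$ indexes the $s$ largest $z_i$. Then $z_i\le\nu$ on $J$, and
$$\sum_Jz_i^2+R\ge(1-\rho)N=s\sigma\nu^2.$$
The ratio $\psi_\lambda(z)/z^2$ is nonincreasing and at most $1$. Multiplying the last display by $\psi_\lambda(\nu)/\nu^2$ therefore proves Eq. (8).

*Part (a).* For $i\in S$, use
$$(x_i-z_i)^2\ge2\gamma\lambda(x_i-z_i)-\gamma^2\lambda^2.$$
For $i\in J$ and $0\le y\le\lambda$, we have $(x_i-z_i)^2\ge2y(z_i-x_i)-y^2$. Hence $(x_i-z_i)^2\ge\psi_\lambda(z_i)-2\lambda x_i$.

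Sum these inequalities. The terms containing $x_i$ have a nonnegative total. By Eq. (8) and $\psi_\lambda(\nu)\ge2\lambda\nu-\lambda^2$,
$$\sum_H(x_i-z_i)^2+R\ge s\big[2(\sigma-\gamma)\lambda\nu-(\sigma+\gamma^2)\lambda^2\big].$$
At $\lambda=(\sigma-\gamma)\nu/(\sigma+\gamma^2)$, the right side equals
$$\frac{\rho N(\sigma-\gamma)^2}{\sigma+\gamma^2}=\frac{(1-(1+\gamma)\rho)^2N}{1+(\gamma^2-1)\rho}.$$
The last denominator is at most $\gamma$, because $\rho<1/(1+\gamma)$.

*Part (b).* For $i\in S$,
$$\frac{(x_i-z_i)^2}{K-1}\ge2\gamma\tau(x_i-z_i)-(K-1)\gamma^2\tau^2.\tag{9}$$
For $i\in J$ and $0\le y\le\tau$,
$$\frac{(x_i-z_i)^2}{K-1}\ge2y(z_i-x_i)-(K-1)y^2=(2yz_i-Ky^2)-(2yx_i-y^2).$$
Since $y\le\tau\le x_i$, we have $2yx_i-y^2\le2\tau x_i-\tau^2$. Moreover,
$$\max_{0\le y\le\tau}(2yz-Ky^2)=\frac{\psi_{K\tau}(z)}K.\tag{10}$$
Therefore, for $i\in J$,
$$\frac{(x_i-z_i)^2}{K-1}\ge\frac{\psi_{K\tau}(z_i)}K-2\tau x_i+\tau^2.\tag{11}$$

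Sum Eqs. (9) and (11), and add $R/K$. The terms containing $x_i$ total at least $2M\tau^2$. Using Eq. (8) and $M+|J|=(t-1)s$, we obtain
$$\frac{\sum_H(x_i-z_i)^2}{K-1}+\frac RK\ge M\tau^2+s\Big[\big(t-1-(K-1)\gamma^2\big)\tau^2-2\gamma\tau\nu+\frac\sigma K\psi_{K\tau}(\nu)\Big].$$
Because $\sigma>\gamma$, the choice $y=\gamma\tau/\sigma$ is allowed in Eq. (10). It gives
$$\frac\sigma K\psi_{K\tau}(\nu)\ge2\gamma\tau\nu-\frac{K\gamma^2\tau^2}\sigma.$$
Since $1+1/\sigma=1/(1-\rho)$, the bracket is at least
$$\tau^2\Big(t-1+\gamma^2-\frac{K\gamma^2}{1-\rho}\Big),$$
which is zero by the definition of $K$. ∎
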